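# When Is a Royalty Surcharge Not Chip-Neutral? A Sharp Bound on Chip Diversion under Dual Sourcing and Independent Log-Concave Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yi (2026) refutes Qualcomm's chip-neutrality defense on the assumption that the diversion ratio between modem chips is below one, and leaves open its derivation from the handset market. I examine that question for unit-demand consumers with independent, log-concave valuations. Suppose one maker sells two handsets, one with each chip. If the handset diversion ratio is $\delta$ and a fraction $Q$ of consumers buy, the chip diversion ratio lies between $\delta$ and $\delta+\delta(1-\delta)(2-\delta)/(1-Q)$. The upper bound is sharp, so $\delta+\sqrt Q=1$ is the exact frontier up to which the assumption is guaranteed. With any number of handsets, makers, and chip suppliers, the assumption holds if every handset's diversion ratio is below $(1-Q)/(3-Q)$, a threshold that is asymptotically best possible as $Q\to1$. Finally, I construct equilibria with arbitrarily small handset diversion ratios in which a small tax is chip-neutral, while a small per-handset surcharge raises Qualcomm's price by exactly as much as its rival's, or by any larger multiple.

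## 1. Introduction

In *FTC v. Qualcomm*, 969 F.3d 974 (9th Cir. 2020), the Ninth Circuit reasoned that a royalty owed on every handset cannot affect the choice of modem chip. Yi (2026) identifies the gap in that reasoning. When Qualcomm loses a chip sale, it escapes a tax in full, but it earns a surcharge only to the extent that the sale moves to a rival. If the diversion ratio between chips is below one, and a tax would raise the two chip prices equally, a small surcharge therefore raises the rival's price by more.

Yi regards the restriction on diversion, his Assumption (A3), as the only substantive one behind this mechanism. He supports it by observing that some consumers stop buying when a handset becomes dearer. In footnote 13 he sets aside the task of deriving it in a model with several rivals and several handset makers.

The derivation matters because chips are bought by handset makers, and a maker that uses both suppliers reprices both handsets when one chip becomes dearer. If it cuts the price of the other handset, it attracts consumers who previously bought nothing. They may outnumber those who leave, in which case the chip diversion ratio exceeds one.

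This paper determines how large that effect can be when consumers have unit demands and independent, log-concave valuations. For a dual-sourcing maker of two handsets, the answer depends on two statistics: the diversion ratio $\delta$ from the Qualcomm handset to the other, and the fraction $Q$ of consumers who buy. The chip diversion ratio $D$ satisfies

$$1-D>\frac{(1-\delta)\left[(1-\delta)^2-Q\right]}{1-Q},$$

and this lower bound is sharp. When a tax is neutral, the surcharge's effect on the price gap is a positive multiple of $1-D$. Thus Yi's conclusion needs no assumption on diversion in such a market if at most 38 percent of consumers buy. Without information on $Q$, no handset diversion ratio is small enough to secure it.

That a multiproduct seller may cut prices after a cost increase is an old observation, due to Edgeworth (1925) and Hotelling (1932) and applied to vertical mergers by Salinger (1991). Armstrong and Vickers (2023) characterize the pass-through matrices consistent with monopoly pricing. Moorthy (2005) finds negative cross-product pass-through under nested logit demand, and Koh (2026) decomposes and approximates pass-through in multiproduct oligopoly. Quint (2014) obtains monotone comparative statics under independent log-concave valuations when substitutes are sold by different firms. In the access-pricing literature, Sappington (2005) and Mandy (2007) anticipate the special role of a diversion ratio of one. What I add is a sharp limit on upstream diversion that requires no measurement of demand curvature, an extension to arbitrary ownership, and equilibrium examples. I know of no earlier bound of this kind.

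Section 2 describes the model, and Section 3 records the benchmark of single-handset makers. Section 4 contains the central result, the bound under dual sourcing (Proposition 1) and its sharpness (Proposition 2). Section 5 allows any market structure (Proposition 3). Section 6 constructs equilibria in which the surcharge is neutral or moves the price gap against Qualcomm (Proposition 4). Section 7 concludes. Proofs are in the Appendix.

## 2. The Model

*The chip market.* I follow Yi (2026) and keep his labels. Qualcomm (firm 1) and Intel (firm 2) set all-in prices $p_1,p_2$ and face demands $q^1,q^2$. Subscripts on demands and profits denote derivatives. With a per-handset baseline (FRAND) royalty $r^F$, surcharge $s$, and tax $t$, profits are

$$\pi^1=(p_1-c_1-t)q^1+(r^F+s)q^2,\qquad \pi^2=(p_2-c_2-r^F-s-t)q^2 .$$

The relevant assumptions are, for $j\ne i$,

$$\text{(A1) } q^i_i<0,\quad \text{(A2) } q^j_i>0,\quad \text{(A3) } q^i_i+q^j_i<0,\quad \text{(A5) } \pi^i_{ii}<-\pi^i_{ij}<0 .$$

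The *chip diversion ratio* is $D=-q^2_1/q^1_1$, so (A3) for Qualcomm says that $D<1$. With more than two suppliers, (A3) says that total chip sales fall when any one chip price rises.

Let $A_i=q^i_i/\pi^i_{ii}$ and $B_i=-\pi^i_{ij}/\pi^i_{ii}$. Under (A1) and (A5), $A_i>0$ and $0<B_i<1$. Differentiating the first-order conditions at $s=t=0$ gives

$$dp_1=A_1(dt+D\,ds)+B_1dp_2,\qquad dp_2=A_2(dt+ds)+B_2dp_1. \tag{2.1}$$

*Qualcomm's Implicit Assumption* is that a small tax raises both prices at a common rate $\rho$. Equivalently,

$$A_1(1-B_2)=A_2(1-B_1). \tag{2.2}$$

In that case $A_i=\rho(1-B_i)$, and (2.1) yields the identity behind Yi's Propositions 5 and 6:

$$\frac{dp_2}{ds}-\frac{dp_1}{ds}=(1-D)\,\frac{\rho(1-B_1)(1-B_2)}{1-B_1B_2}. \tag{2.3}$$

*The handset market.* There are $n\ge2$ handsets with prices $P_i$. Each consumer in a unit mass buys the handset with the largest $v_i-P_i$ if that surplus is positive, and otherwise buys nothing. I maintain the following assumption throughout.

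*Independent Log-Concave Valuations* (H). The $v_i$ are independent. Each has a distribution function $F_i$ with a positive, continuously differentiable, log-concave density $f_i$ on $\mathbb R$.

The distributions may differ across handsets. Let $x_i(P)$ be the sales of handset $i$, and call $Q=\sum_i x_i$ *market coverage*. The *handset diversion ratio* is

$$\delta_i=\frac{\sum_{j\ne i}\partial x_j/\partial P_i}{-\partial x_i/\partial P_i}.$$

It always lies strictly between zero and one.

Each handset carries one specified chip and belongs to one maker. Its unit cost $C_i$ is the all-in price of its chip plus a constant. Makers set prices simultaneously, taking chip prices as given. Write $m_i=P_i-C_i$, and write $j\sim i$ if $j\neq i$ and the two handsets have the same maker. The first-order conditions are

$$x_i+m_i\frac{\partial x_i}{\partial P_i}+\sum_{j\sim i}m_j\frac{\partial x_j}{\partial P_i}=0. \tag{2.4}$$

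An equilibrium is *regular* if the Jacobian of (2.4) in $P$ is nonsingular. The solution then varies differentiably with costs, and chip demand is the sales along that solution.

Adding a constant to the valuation, price, and cost of a handset changes no quantity or margin. Negative prices and costs in the constructions below can therefore be made positive.

## 3. Benchmark: One Handset per Maker

If each maker sells a single handset, (A3) holds at every regular equilibrium. A higher cost for one handset raises its price and lowers no other price, so fewer consumers buy. This is essentially contained in Quint (2014), and the Appendix gives a short derivation. The informal argument for (A3) is thus correct under (H) when no maker prices two handsets jointly.

## 4. Dual Sourcing

A *dual-sourcing market* has one maker and two handsets. Handset 1 carries Qualcomm's chip and handset 2 carries Intel's. Normalize $C_i=p_i$ and write $\delta=\delta_1$.

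**Proposition 1 (The Bound on Chip Diversion).** *Assume (H). At any regular optimum of a dual-sourcing maker, (A1) and (A2) hold, $\delta<Q$, and*

$$\delta<D<\delta+\frac{\delta(1-\delta)(2-\delta)}{1-Q}. \tag{4.1}$$

The first inequality holds because the maker always responds to a dearer Qualcomm chip by cutting the price of the Intel handset. Diversion measured among consumers therefore understates diversion between the suppliers. The second inequality limits the understatement, and the next result shows that it cannot be tightened.

**Proposition 2 (Sharpness).** *Fix any $0<\delta<Q<1$. There is a sequence of dual-sourcing markets satisfying (H), with chip prices at which the maker's optimum is unique and regular, along which $\delta_1\to\delta$, $\delta_2\to0$, coverage tends to $Q$, and $D$ tends to the upper bound in (4.1).*

In these markets consumers differ widely in their valuations of the Qualcomm handset but nearly agree on the Intel handset. The maker prices the latter above its stand-alone optimum in order to protect sales of the former. When Qualcomm's chip becomes dearer, there is less to protect. Because valuations of the Intel handset are concentrated, a small price cut then brings in many new buyers.

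**Corollary 1 (The Exact Frontier).** *Consider regular optima of dual-sourcing markets satisfying (H).*

*(i) If $\delta+\sqrt Q\le1$, then $D<1$. In particular, $D<1$ whenever $Q\le(3-\sqrt5)/2\approx0.382$. If the chip prices also form an equilibrium satisfying (A5) and Qualcomm's Implicit Assumption, a small surcharge raises Intel's all-in price by more than Qualcomm's.*

*(ii) Every pair $0<\delta<Q<1$ with $\delta+\sqrt Q>1$ is a limit of pairs arising in markets with $D>1$. Such pairs exist for every $Q>(3-\sqrt5)/2$.*

For example, take $\delta=0.2$. At coverage $0.5$, the chip diversion ratio is below $0.776$. At coverage $0.9$, it can be arbitrarily close to $3.08$.

## 5. Many Handsets, Makers, and Chip Suppliers

Now allow any number of handsets, any ownership, and any assignment of chips to handsets. Let $\bar\delta=\max_i\delta_i$, and let $X\le Q$ be the sales of the largest maker.

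**Proposition 3 (Partial Diversion under Any Market Structure).** *Assume (H). At a regular equilibrium with*

$$\bar\delta<\frac{1-Q}{3(1-Q)+2X}, \tag{5.1}$$

*we have $\partial Q/\partial C_j<0$ for every handset $j$. Hence (A3) holds for every chip supplier. In particular, it holds whenever $\bar\delta<(1-Q)/(3-Q)$.*

Proposition 2 shows how little room there is for improvement. Suppose $g$ is continuous and $\bar\delta<g(Q)$ guarantees (A3) in all markets satisfying (H). Then, for $Q>(3-\sqrt5)/2$,

$$g(Q)\le1-\sqrt Q=\frac{1-Q}{1+\sqrt Q}.$$

The ratio of this ceiling to $(1-Q)/(3-Q)$ tends to one as $Q\to1$. To first order in $1-Q$, no market structure is worse than a single maker with two handsets.

| Coverage $Q$ | (A3) holds in every structure if $\bar\delta$ is below | (A3) can fail just above |
|---|---|---|
| 0.5 | 0.200 | 0.293 |
| 0.7 | 0.130 | 0.163 |
| 0.9 | 0.0476 | 0.0513 |

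## 6. Neutral and Reversed Surcharges

Proposition 2 concerns demand at given chip prices. One might hope that equilibrium pricing by the suppliers, together with (A5) and a neutral tax, would rule out $D\ge1$. It does not.

**Proposition 4 (Neutrality and Reversal in Equilibrium).** *Fix $\eta>0$ and $R\ge1$. There is a dual-sourcing market satisfying (H), with $r^F>0$, and a Nash equilibrium in chip prices such that:*

*(i) both handset diversion ratios are below $\eta$, and Qualcomm's share of chip sales exceeds $1-\eta$;*

*(ii) (A1), (A2), and (A5) hold near the equilibrium, which continues differentiably as a Nash equilibrium for small $s$ and $t$, and Qualcomm's Implicit Assumption holds;*

*(iii) a small surcharge reduces total sales, and*

$$\left.\frac{dp_1}{ds}\right|_{s=0}=R\left.\frac{dp_2}{ds}\right|_{s=0}>0 .$$

With $R=1$, the surcharge is chip-neutral at the margin even though market size is not fixed, as it is in the Hotelling example Yi discusses. With $R>1$, the inequality in his Proposition 6 is reversed, by as large a factor as one wishes.

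His theorem is not contradicted: here $D\ge1$, so (A3) fails for Qualcomm. The examples show that the hypothesis cannot be replaced by the corresponding fact about consumers. The reversal concerns the relative all-in price, which is his primary measure of neutrality. Intel's sales still fall in these examples, and both chip prices rise.

## 7. Concluding remarks

Under independent log-concave valuations, the assumption behind the refutation of chip neutrality can be derived from the handset market. It holds when makers sell one handset each, and under any ownership when handset diversion is small relative to the share of consumers who do not buy. With dual sourcing, evidence on handset diversion alone is insufficient.

The results concern per-handset royalties, and they use independence. Under (H), coverage is not a free normalization, since adding consumers who would never buy destroys independence. I have not determined whether the exact frontier $\bar\delta+\sqrt Q=1$ extends to more than two handsets. Propositions 2 and 3 settle that question only to first order as coverage approaches one.

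## References

**Armstrong, Mark, and John Vickers.** 2023. "Multiproduct Cost Pass-Through: Edgeworth's Paradox Revisited." *Journal of Political Economy* 131(10).

**Bagnoli, Mark, and Ted Bergstrom.** 2005. "Log-Concave Probability and Its Applications." *Economic Theory* 26(2): 445–469.

**Edgeworth, Francis Y.** 1925. "The Pure Theory of Monopoly." In *Papers Relating to Political Economy*, vol. 1. London: Macmillan.

**Gale, David, and Hukukane Nikaidô.** 1965. "The Jacobian Matrix and Global Univalence of Mappings." *Mathematische Annalen* 159: 81–93.

**Hotelling, Harold.** 1932. "Edgeworth's Taxation Paradox and the Nature of Demand and Supply Functions." *Journal of Political Economy* 40(5): 577–616.

**Koh, Paul S.** 2026. "Demand Curvature and Pass-Through in Multiproduct Oligopoly." arXiv:2604.21423.

**Mandy, David M.** 2007. "When Do Input Prices Matter for Make-or-Buy Decisions?" Working paper, University of Missouri.

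**Moorthy, Sridhar.** 2005. "A General Theory of Pass-Through in Channels with Category Management and Retail Competition." *Marketing Science* 24(1): 110–122.

**Quint, Daniel.** 2014. "Imperfect Competition with Complements and Substitutes." *Journal of Economic Theory* 152: 266–290.

**Salinger, Michael A.** 1991. "Vertical Mergers in Multi-Product Industries and Edgeworth's Paradox of Taxation." *Journal of Industrial Economics* 39(5): 545–556.

**Sappington, David E. M.** 2005. "On the Irrelevance of Input Prices for Make-or-Buy Decisions." *American Economic Review* 95(5): 1631–1638.

**Yi, Sang-Seung.** 2026. "Why a Non-Discriminatory Royalty Surcharge Is Not Chip-Neutral: The Error in *FTC v. Qualcomm*." arXiv:2609.18161.

## Appendix: Proofs

Fix $P$. For $u\ge0$, define

$$h_i(u)=\frac{f_i(P_i+u)}{F_i(P_i+u)},\qquad \ell_i(u)=-\frac{f_i'(P_i+u)}{f_i(P_i+u)},\qquad G(u)=\prod_kF_k(P_k+u).$$

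A log-concave density has log-concave $F_i$ and $1-F_i$ (Bagnoli and Bergstrom 2005). It is also bounded, with exponentially bounded tails and an integrable derivative, which justifies the differentiations below. Thus $\ell_i$ is nondecreasing, and $h_i$ is nonincreasing with limit zero. Since $h_i'=-h_i(\ell_i+h_i)$, the function $\ell_i+h_i$ is nonnegative and not identically zero.

Unmarked integrals run over $[0,\infty)$. We have $G(0)=1-Q$ and $x_i=\int h_iG$. For $j\neq i$, put

$$a_i=-\frac{\partial Q}{\partial P_i}=h_i(0)G(0),\qquad b_{ij}=\frac{\partial x_i}{\partial P_j}=\int h_ih_jG,\qquad L_i=-\frac{\partial x_i}{\partial P_i}=\int\ell_ih_iG .$$

Then $L_i=a_i+\sum_{j\ne i}b_{ij}$ and $a_i=(1-\delta_i)L_i$.

Let $\langle\cdot\rangle_i$ and $\langle\cdot\rangle_{ij}$ denote averages with weights $h_iG$ and $h_ih_jG$. Chebyshev's covariance inequality gives

$$g(0)\le\langle g\rangle_{ij}\le\langle g\rangle_i\quad\text{for nondecreasing }g. \tag{8.1}$$

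Let $M$ be the symmetric matrix with $M_{ii}=L_i$, $M_{ij}=-b_{ij}$ for $j\sim i$, and zeros elsewhere. Condition (2.4) reads $\Phi(P,m)\equiv x-Mm=0$. A matrix with nonpositive off-diagonal entries and positive row sums has a nonnegative inverse, so $m=M^{-1}x>0$. Let $K=-\partial\Phi/\partial P$, with $m$ held fixed, and let $H=M+K$. Differentiating (2.4) gives

$$H\,dP=M\,dC. \tag{8.2}$$

Regularity means that $H$ is nonsingular. Finally, set $W=1+X/(1-Q)$. With a single maker, $W=1/(1-Q)$.

**Lemma 1.** *At any $P$, with $m=M^{-1}x$, there are numbers $E_i\in[0,W]$ such that:*

*(a) $\sum_jK_{ij}=a_iE_i$ and $m_iL_i/x_i\le W$.*

*(b) For $j\ne i$, $-E_ib_{ij}\le K_{ij}\le Wb_{ij}$. If the makers differ, $K_{ij}\le0$. If $j\sim i$, then $K_{ij}=K_{ji}>-E_ib_{ij}$.*

*(c) $K_{ii}\ge0$ if $n=2$ or if $\delta_iW\le1$.*

*Proof of Lemma 1.* Let $O$ be the set of handsets of $i$'s maker, and let $Z=\sum_{k\in O}m_kh_k$. Summing the first-order conditions over $O$ gives $\sum_{k\in O}a_km_k\le X$. Hence $0<Z(u)\le Z(0)\le W-1$. The function

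$$\zeta_i=m_i\ell_i-\sum_{k\sim i}m_kh_k=m_i(\ell_i+h_i)-Z$$

is nondecreasing, and $\Phi_i=\int(1-\zeta_i)h_iG$. The first-order condition therefore says that $\langle\zeta_i\rangle_i=1$. Define $E_i=1-\zeta_i(0)$. Then $0\le E_i\le1+Z(0)\le W$.

(a) Raising all prices equally, at fixed margins, amounts to raising the lower limit of the integral $\Phi_i$. This gives $\sum_jK_{ij}=a_iE_i$. Also $m_iL_i/x_i=m_i\langle\ell_i\rangle_i\le1+\langle Z\rangle_i\le W$.

(b) If the makers differ, differentiation gives $K_{ij}=b_{ij}\langle\zeta_i-1\rangle_{ij}$, which lies in $[-E_ib_{ij},0]$ by (8.1). If $j\sim i$, there is an additional term $b_{ij}\langle m_j(\ell_j+h_j)\rangle_{ij}>0$, so that

$$K_{ij}=b_{ij}\langle\zeta_i+\zeta_j+Z-1\rangle_{ij}. \tag{8.3}$$

This is symmetric in $i$ and $j$, and it is at most $Wb_{ij}$ by (8.1).

(c) Put $\tilde m_j=m_j$ if $j\sim i$ and $\tilde m_j=0$ otherwise. The first-order condition and its derivative in $P_i$ give

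$$x_i=a_im_i+\sum_{j\ne i}b_{ij}(m_i-\tilde m_j),$$

$$K_{ii}=L_i-a_im_i\ell_i(0)-\sum_{j\ne i}b_{ij}(m_i-\tilde m_j)\langle\ell_i\rangle_{ij}.$$

Let $g_0=\langle\ell_i\rangle_i-\ell_i(0)$ and $g_j=\langle\ell_i\rangle_i-\langle\ell_i\rangle_{ij}$, so that $0\le g_j\le g_0$. Substituting $L_i=\langle\ell_i\rangle_ix_i$ yields

$$K_{ii}=a_im_ig_0+\sum_{j\ne i}b_{ij}(m_i-\tilde m_j)g_j .$$

If $n=2$, this is at least $g_jx_i\ge0$. In general it is at least

$$g_0\Big(a_im_i-\sum_{j\ne i}b_{ij}\tilde m_j\Big)=g_0(x_i-\delta_iL_im_i)\ge g_0x_i(1-\delta_iW).\qquad\blacksquare$$

*Proof of the benchmark in Section 3.* Here $M$ is diagonal. By Lemma 1, $H$ has nonpositive off-diagonal entries and row sums $L_i+a_iE_i>0$. So $H^{-1}M$ is nonnegative and nonsingular, and $dQ=-a^\top H^{-1}M\,dC<0$ when any cost rises. ∎

*Proof of Proposition 1.* Write $b=b_{12}$, $k=K_{12}/b$, and $T=\det M=a_1a_2+b(a_1+a_2)$. Let $N=M^{-1}K$, so that $(I+N)\,dP=dp$. By Lemma 1(a),

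$$N_{21}=\frac{a_1b(E_1+k)}{T},\qquad N_{22}=\frac{b^2k+L_1K_{22}}{T}=\frac{L_1a_2E_2-a_1bk}{T}. \tag{8.4}$$

Lemma 1(b) gives $N_{21}>0$. The first expression for $N_{22}$ is nonnegative if $k\ge0$, and the second if $k<0$. Symmetrically, $N_{12}>0$ and $N_{11}\ge0$.

At a regular optimum $H$ is positive definite, so $\det(I+N)>0$. Raising $p_1$ therefore raises $P_1$ and gives $dP_2=-\theta\,dP_1$, where $\theta=N_{21}/(1+N_{22})\in(0,N_{21}]$. Thus $dx_1=-(L_1+b\theta)dP_1$ and $dx_2=(b+L_2\theta)dP_1$. The same reasoning applies to $p_2$, which proves (A1) and (A2). Since $\delta=b/L_1$,

$$0<D-\delta=\frac{\theta T}{L_1(L_1+b\theta)}<\frac{N_{21}T}{L_1^2}=\delta(1-\delta)(E_1+k). \tag{8.5}$$

As $E_1\le W$, (4.1) follows once we show that $k\le(1-\delta)W$. Let $\Lambda_i=\langle\ell_i\rangle_{12}$. By (8.3), $k=m_1\Lambda_1+m_2\Lambda_2-1$. Three facts bound this expression.

1. The first-order condition gives $m_1-\delta m_2=x_1/L_1>0$, and (8.1) gives $\Lambda_1\le L_1/x_1$. So $(m_1-\delta m_2)\Lambda_1\le1$.
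2. Since $h_1h_2G=f_1f_2$, integrating $-(f_1f_2)'$ gives $b(\Lambda_1+\Lambda_2)=a_1h_2(0)$. So $\delta(\Lambda_1+\Lambda_2)=(1-\delta)h_2(0)$.
3. Since $\langle\zeta_2\rangle_{12}\le1$, we have $m_2\Lambda_2\le1+m_1h_1(0)$.

Applying them in order,

$$k\le m_2(\delta\Lambda_1+\Lambda_2)=(1-\delta)m_2\big(h_2(0)+\Lambda_2\big)\le(1-\delta)\big(1+Z(0)\big)\le(1-\delta)W .$$

Finally, $b\le h_1(0)x_2$, so $\delta/(1-\delta)=b/a_1\le x_2/(1-Q)<Q/(1-Q)$. Hence $\delta<Q$. ∎

The maker's profit need not be concave. The next lemma ensures that the prices in both constructions are globally optimal.

**Lemma 2.** *In a dual-sourcing market satisfying (H), let $v_2=\varepsilon\xi$ for a fixed random variable $\xi$. Let $f_1$ converge locally uniformly to a positive continuous density as $\varepsilon\to0$, and let $(p_1,p_2/\varepsilon)$ range over a compact set. For all small $\varepsilon$, (2.4) has exactly one solution. It is regular and is the maker's unique optimum.*

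*Proof of Lemma 2.* Negative margins can be raised to zero without lowering profit. Profit extends continuously to margins in $[0,\infty]^2$, so it attains a maximum. An infinite margin is never optimal: if both are infinite, profit is zero, and if one is, offering that handset at a finite margin above the other's raises profit. Hence an optimum exists and solves (2.4).

At any solution $P_i>p_i$, so $W\le1/[F_1(p_1)F_2(p_2)]$ is uniformly bounded. Chebyshev's inequality and the monotone hazard rate give

$$\frac{L_i}{x_i}=\langle\ell_i\rangle_i\ge\frac{f_i(P_i)}{1-F_i(P_i)}\ge f_i(p_i).$$

By Lemma 1(a), $m_i\le W/f_i(p_i)$. Every solution therefore has $(P_1,P_2/\varepsilon)$ in a compact rectangle that does not depend on $\varepsilon$.

On that rectangle $W$ is bounded and $a_1/a_2=O(\varepsilon)$. The map $P\mapsto P-M^{-1}x$ has Jacobian $I+N$. Formula (8.4) and the signs of $N$ hold at every $P$, and

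$$N_{12}N_{21}\le \frac{4W^2a_1a_2b^2}{T^2}\le\frac{4W^2a_1}{a_2}<1$$

for small $\varepsilon$. So all principal minors of $I+N$ are positive. A differentiable map on a rectangle whose Jacobian has this property everywhere is injective (Gale and Nikaidô 1965). ∎

*Proof of Proposition 2.* Let $\alpha=(1-Q)/(1-\delta)\in(0,1)$. Choose $f_1$ so that $-f_1'/f_1$ equals $-1/\alpha$ on $(-\infty,0]$, equals $1/(1-\alpha)$ on $[\varepsilon^2,\infty)$, and is linear in between. As $\varepsilon\to0$, $f_1$ converges uniformly to an asymmetric Laplace density, with $f_1(0)\to1$ and $F_1(0)\to\alpha$.

Let $v_2=\varepsilon\xi$, where $\xi$ has density $\delta\exp(-z-\lambda\min\{z,0\}^2)$ and $\lambda>0$ makes the total mass one. Both distributions satisfy (H).

Set $P=(0,0)$ and choose chip prices $p=-M^{-1}x$, so that (2.4) holds. As $\varepsilon\to0$,

$$a_1\to1-\delta,\quad b\to\delta,\quad \varepsilon a_2\to\alpha\delta,\quad \varepsilon T\to\alpha\delta,\quad x_1\to1-\alpha,\quad x_2\to\alpha\delta .$$

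Hence $\delta_1\to\delta$, $\delta_2\to0$, and coverage tends to $Q$. Also $m_1\to1-\alpha$ and $m_2/\varepsilon\to1/\alpha$. By Lemma 2, $P$ is the unique optimum and is regular.

We have $\Lambda_2=1/\varepsilon$. The interval $[0,\varepsilon^2]$ has vanishing weight in $\langle\cdot\rangle_{12}$, so $\Lambda_1\to1/(1-\alpha)$. Thus $k\to1/\alpha=(1-\delta)/(1-Q)$. From $E_i=1-m_i\ell_i(0)+m_jh_j(0)$,

$$E_1\to1+\frac{1-\alpha}{\alpha}+\frac{\delta}{\alpha(1-\delta)}=\frac1{1-Q},\qquad E_2\to1-\frac1\alpha+\frac{1-\alpha}{\alpha}=0 .$$

By (8.4), $N_{22}\to0$, $\theta\to0$, and $\theta T\to\delta(1-\delta)(2-\delta)/(1-Q)$. Since $L_1\to1$, the formula for $D-\delta$ in (8.5) completes the proof. ∎

*Proof of Corollary 1.* One minus the upper bound in (4.1) equals $(1-\delta)[(1-\delta)^2-Q]/(1-Q)$, which is nonnegative exactly when $\delta+\sqrt Q\le1$. Also, $Q+\sqrt Q\le1$ exactly when $Q\le(3-\sqrt5)/2$. Part (i) follows from Proposition 1 and (2.3), and part (ii) from Proposition 2. ∎

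*Proof of Proposition 3.* Condition (5.1) says that $2\bar\delta W<1-\bar\delta$. In particular $\bar\delta<1/3$, and Lemma 1(c) applies to every handset. Let $\beta=1/(1-\bar\delta)$, so that $2\beta\bar\delta W<1$. Let $\phi$ be the unique solution of $H^\top\phi=a$. By (8.2), $\partial Q/\partial C_j=-(M\phi)_j$.

*Step 1: $0\le\phi_i\le\beta$ for all $i$.* Put $\gamma_i=H_{ii}/L_i\ge1$. By Lemma 1(a) and (b),

$$\gamma_i\ge1+(1-\delta_i)E_i-\delta_iW\ge1+E_i-2\bar\delta W .$$

Hence $1+E_i\le\gamma_i+1-\bar\delta\le(2-\bar\delta)\gamma_i$. For $i\ne j$ we also have $-(1+E_i)b_{ij}\le H_{ij}\le Wb_{ij}$.

On the box $0\le y_i\le\beta/\gamma_i$, consider the map with $j$th coordinate

$$\frac{a_j-\sum_{i\ne j}H_{ij}y_i}{\gamma_jL_j}.$$

Its numerator is at least $L_j(1-\bar\delta-\beta\bar\delta W)>0$. It is at most

$$L_j\big[1-\delta_j+\beta(2-\bar\delta)\delta_j\big]\le L_j\big[1-\bar\delta+\beta(2-\bar\delta)\bar\delta\big]=\beta L_j .$$

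The map sends the box into itself. By Brouwer's theorem it has a fixed point, which must be $\phi$.

*Step 2: $(M\phi)_j>0$.* Fix $j$. Set $\omega_i=\phi_i/\beta$ if $i\sim j$ and $\omega_i=0$ otherwise, and let $\bar\omega=\sum_{i\ne j}b_{ij}\omega_i/L_j\le\delta_j$. Then $(M\phi)_j=L_j(\phi_j-\beta\bar\omega)$.

Suppose this is nonpositive. The $j$th equation of $H^\top\phi=a$ gives $a_j\le K_{jj}\phi_j+\sum_{i\ne j}K_{ij}\phi_i$. By Lemma 1, $K_{jj}\ge0$, the entries of $K$ across makers are nonpositive, and those within a maker are symmetric. Therefore

$$\frac{a_j}{\beta}\le\bar\omega K_{jj}+\sum_{i\ne j}K_{ji}\omega_i=\bar\omega a_jE_j+\sum_{i\ne j}K_{ji}(\omega_i-\bar\omega)\le W\Big[\bar\omega a_j+\sum_{i\ne j}b_{ij}|\omega_i-\bar\omega|\Big].$$

Since $|\omega_i-\bar\omega|\le\omega_i(1-\bar\omega)+\bar\omega(1-\omega_i)$, the bracket is at most

$$2\bar\omega(1-\bar\omega)L_j\le2\delta_j(1-\delta_j)L_j=2\delta_ja_j .$$

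This gives $1\le2\beta\bar\delta W$, a contradiction.

A chip's price enters the cost of each handset that carries it, so raising that price reduces $Q$. ∎

*Proof of Proposition 4.*

*Step 1: Valuations.* Choose $\delta\in(0,1/10)$ with $2\delta<\eta$ and $(1-\delta^2)/(6\delta)>2R$. Put $w_0=\delta^2/(1-\delta^2)$ and $\kappa=w_0^2$.

Let $v_1$ have a smooth positive log-concave density $f$ with bounded derivatives and with $F(v)=v$ on $[\kappa,1-\kappa]$. To obtain one, take $f=e^{-\lambda\chi(y)}$, where $y$ is the distance to that interval. Here $\chi$ is smooth and convex, zero for $y\le0$, positive for $y>0$, and eventually linear, and $\lambda$ gives each tail mass $\kappa$.

Let $v_2=\varepsilon\xi$, where $\Pr(\xi>z)=S(z)=(1+e^{2z})^{-1/2}$. The density $\varphi(z)=e^{2z}(1+e^{2z})^{-3/2}$ is log-concave, and $S/\varphi=1+w$, where $w=e^{-2z}$. Note that $S=\delta$ when $w=w_0$.

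*Step 2: Chip demand.* Write $P_2=\varepsilon z$ and $p_2=\varepsilon\hat p$. The maker's profit is

$$(P_1-p_1)\big(1-F(P_1)\big)+\varepsilon\int\Big[(z-\hat p)F(P_1+\varepsilon u)\varphi(z+u)-(P_1-p_1)f(P_1+\varepsilon u)S(z+u)\Big]du .$$

After the condition for $z$ is divided by $\varepsilon$, the first-order conditions are smooth through $\varepsilon=0$, where they reduce to

$$P_1-\frac{1-F(P_1)}{f(P_1)}=p_1,\qquad z-\frac{1+w}{F(P_1)}=\hat p. \tag{8.6}$$

This triangular system has a unique solution and a nonsingular Jacobian. By the implicit function theorem and Lemma 2, on any compact set of $(p_1,\hat p)$ the chip demands extend smoothly to $\varepsilon=0$, where $q^1=1-F(P_1)$ and $q^2=F(P_1)S(z)$. For $\varepsilon>0$, their Jacobian in $(p_1,p_2)$ is the symmetric matrix $-MH^{-1}M$, so $q^1_2=q^2_1$.

Now work at $\varepsilon=0$, with $\alpha\equiv(1+p_1)/2\in(\kappa,1-\kappa)$ and $\sigma=\alpha+2w$. Then $P_1=\alpha$, $q^1=1-\alpha$, and $q^2=\alpha S$. From (8.6), $z_{\hat p}=\alpha/\sigma$ and $z_\alpha=-(1+w)/(\alpha\sigma)$. The chip diversion ratio and the scaled markup $\nu=-q^2/q^2_{\hat p}$ are

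$$D=S\Big(1+\frac1\sigma\Big),\qquad \nu=\frac{(1+w)\sigma}{\alpha}.$$

As functions of $(\alpha,\hat p)$, they satisfy

$$\frac{D_\alpha}{D}=\frac{\sigma(1+2w)-4w(1+w)}{\alpha\sigma^2(1+\sigma)},\qquad \frac{D_{\hat p}}{D}=\frac\alpha\sigma\Big[\frac{4w}{\sigma(1+\sigma)}-\frac1{1+w}\Big],$$

$$\nu_\alpha=\frac{4w(1+w)^2}{\alpha^2\sigma}>0,\qquad \nu_{\hat p}=-\frac{2w(2+\sigma+2w)}{\sigma}<0 .$$

If $\sigma\ge6w$ and $\sigma+2w<1$, then $D_\alpha>0$, $D_{\hat p}<0$, and $\nu_{\hat p}>-1$.

*Step 3: A neutral tax.* The candidate prices are $p_1=2\alpha-1$ and the $\hat p$ that gives $w=w_0$ in (8.6). The limiting value of $D$ is one at $\alpha_1=\delta/(1-\delta)-2w_0>4w_0$. Let $\alpha$ range over $[4w_0,\bar\alpha]$, with $\bar\alpha<2\delta$ slightly above $\alpha_1$. Both inequalities on $\sigma$ then hold.

Set $r^F=\varepsilon\hat r$, and define $c_1,c_2$ so that the suppliers' first-order conditions hold at the candidate prices. As $\varepsilon\to0$, we have $p_1-c_1\to2(1-\alpha)$, $\pi^1_{11}\to-1$, and

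$$A_1\to\tfrac12,\qquad A_2\to\frac1{1-\nu_{\hat p}}\in\big(\tfrac12,1\big),\qquad \frac{B_2}{\varepsilon}\to\frac{\nu_\alpha}{2(1-\nu_{\hat p})}>0 .$$

By the symmetry of the cross effects, $\pi^1_{12}=q^2_1+(p_1-c_1)q^2_{11}+r^Fq^2_{12}$. Hence

$$B_1\to\tfrac12\big[D+(1-\alpha)D_\alpha+\hat rD_{\hat p}\big].$$

At $\varepsilon=0$, (2.2) requires $B_1=1-1/(2A_2)\in(0,\tfrac12)$. The limit of $B_1$ is affine and strictly decreasing in $\hat r$. At $\hat r=0$ it exceeds $\tfrac12$ for $\alpha\le\alpha_1$, and hence up to $\bar\alpha$ if $\bar\alpha$ is close enough to $\alpha_1$. The implicit function theorem gives a continuous, positive $\hat r(\alpha,\varepsilon)$ that solves (2.2) exactly for small $\varepsilon$. The limits above also establish (A1), (A2), and (A5).

*Step 4: Global best responses.* In the limit, $c_1=4\alpha-3$. Index Qualcomm's deviations by the handset price $P_1$ that they induce through (8.6).

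- On $[\kappa,1-\kappa]$, its limiting profit is $2(1-\alpha)^2-2(P_1-\alpha)^2$.
- For $P_1<\kappa$, it is at most $2-4\alpha+2\kappa<2(1-\alpha)^2$, because $\kappa<\alpha^2$.
- For $P_1>1-\kappa$, the hazard rate is at least $1/\kappa$, so profit is at most $(P_1+3)(1-F(P_1))\le4\kappa+\kappa^2<2(1-\alpha)^2$.

Intel's limiting profit, after division by $\varepsilon$, is single-peaked because $\nu_{\hat p}<0$ everywhere. So each candidate price is the unique maximizer of the limiting profit, with a negative second derivative.

For every $\varepsilon>0$, positive handset margins imply $q^1\le1-F(p_1)$ and $q^2\le S(\hat p)$, which excludes large prices uniformly. A price below cost yields at most $r^F\to0$ to Qualcomm, and a price below cost plus royalty yields at most zero to Intel. On the remaining compact sets, profits converge together with their derivatives. The candidates are therefore unique global best responses for small $\varepsilon$, uniformly in $\alpha$. The same estimates hold under small changes in $s$, $t$, and the rival's price, so the solution of the first-order conditions remains a Nash equilibrium. This proves (ii).

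*Step 5: The surcharge.* By (2.1) and (2.2), both prices rise with $s$, and

$$\frac{dp_1/ds}{dp_2/ds}=\frac{DA_1+B_1A_2}{A_2+B_2DA_1}\longrightarrow1+\frac{D-1}{2A_2}.$$

At $\alpha=\bar\alpha$, the limit is below one. At $\alpha=4w_0$, we have $D>(1-\delta^2)/(6\delta)>2R$, so the limit exceeds $R$. For each small $\varepsilon$, some intermediate $\alpha$ makes the ratio exactly $R$.

Total sales and Intel's sales fall with $s$, because $q^2_2$ is of order $-1/\varepsilon$, the other demand slopes and $dp_1/ds$ are bounded, and $dp_2/ds$ has a positive limit. This proves (iii). Finally, $\delta_1\to\delta$, $\delta_2\to0$, and Qualcomm's share tends to $(1-\alpha)/(1-\alpha+\alpha\delta)>1-2\delta$, which proves (i). ∎
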